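\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Decay of the energy in AEGDM]{How Slowly Can the Energy of AEGDM Vanish?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The guarantees for AEGDM, the adaptive gradient method with energy and momentum of Liu and Tian, are useful when its energy stays positive or vanishes slowly. We determine which rates of decay are possible. On a smooth convex objective with bounded iterates, for every learning rate and every momentum parameter, each coordinate of the energy either has a positive limit or is $O(t^{-1/2})$. Uniform convexity of degree $p$ improves the exponent to $p/(2p-2)$ and forces the iterates to converge. All these exponents are optimal. On a strongly convex objective, a run that loses its energy and still reaches the minimizer loses it at exactly the rate $1/t$. A similar gap holds for analytic non-convex objectives away from the edge of stability, and for convex finite sums with quadratic growth. Slower decay does occur if the iterates escape to infinity, or under a suitably vanishing noise.
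\end{abstract}

\maketitle

\section{Introduction}
Energy-adaptive gradient methods multiply the base learning rate $\eta$ by an auxiliary variable $r_t$, the energy, which can only decrease. The first such method was AEGD \cite{LT20}. Its variant AEGDM \cite{LT22} adds momentum and keeps one energy $r_{t,i}$ for each coordinate. The main guarantees for these methods are expressed through the energy itself. The regret bound of \cite{LT22} has order $(T\sum_i1/r_{T,i})^{1/2}$. The stochastic non-convex bound there is informative when $\sqrt T\min_ir_{T,i}\to\infty$. The strongly convex rate of \cite{LT20} has the form $\exp(-\kappa T\min_ir_{T,i})$.

Two extreme behaviors are understood. If the energy has a positive limit, the classical rates are recovered. If the gradient stays away from zero, the energy decays exponentially. A third regime is thought to lie between them. From experiments, \cite[Remark 4.4]{LT22} reports decay like $t^{-\alpha}$ with $0<\alpha<1/2$, which would be slow enough for all the bounds above. The same regime appears in a conjecture in \cite[Section 6]{SGEM}. This leads us to ask:

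\smallskip
{\bf Which rates of decay can the energy actually have? In particular, can it tend to zero more slowly than $1/\sqrt t$?}
\smallskip

For convex objectives with exact gradients and bounded iterates, we find that it cannot, and that $1/2$ is exactly the limiting exponent. Our results are the following.
\begin{itemize}
\item For convex objectives, every $\eta>0$ and every momentum $\mu\in[0,1)$, each vanishing energy is $O(t^{-1/2})$. Under uniform convexity of degree $p$ it is $O(t^{-p/(2p-2)})$, and the iterates converge.
\item For strongly convex objectives we classify all runs. Either the energy stays positive, or it vanishes at exactly the rate $1/t$, or the method stops short of the minimizer. The last case occurs for an open set of learning rates.
\item For analytic non-convex objectives, the smallest energy cannot vanish slowly unless the iterates are unbounded or end exactly at the edge of stability.
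\item For convex finite sums with quadratic growth, the smallest energy almost surely stays positive or is $O(t^{-1}\log t)$.
\item Examples show that the convex exponents are optimal. They also show that exponents below $1/2$ can be produced by escape to infinity or by vanishing noise.
\end{itemize}
The main difficulty comes from the element-wise update. One energy may vanish while another keeps its coordinate at a step size far above the range of the descent lemma. The loss then need not decrease, even eventually.

\subsection{Further related work}
Positive lower bounds on the energy are proved in \cite{LT20,LT22,AGEM,SGEM,LNTY} when $\eta$, and in \cite{LT22,SGEM} also the momentum, is small. Feng and Liu \cite{FL} allow any $\eta$ for a single energy without momentum, provided the shift $c$ in the energy is large enough in terms of $\eta$. They then prove convergence of the iterates under a Kurdyka--\L ojasiewicz condition. They also record that the energy decays geometrically as long as the gradient is bounded below \cite[Lemma 3.2]{FL}. These results do not determine the decay when the energy and the gradient vanish together. For that case, \cite[Section 5.1]{LT20} observes the rate $O(1/t)$ numerically at a critical learning rate, and conjectures that the phenomenon is general. The question has no counterpart for AdaGrad on smooth convex functions with a minimizer, since its step sizes stay bounded below \cite{TP}.

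Our convex argument averages the inequality of \cite[Theorem 2.1.5]{N04} over past iterates. This device goes back to Zames and Falb \cite{ZF} and was brought to optimization in \cite{LRP}. Here we tie the length of the average to the remaining energy. The non-convex argument uses the \L ojasiewicz inequality \cite{Lo}, as in \cite{AMA}, and a quadratic correction of the loss of the kind familiar for the heavy-ball method, see e.g.\ \cite{Or}. The term edge of stability is from \cite{Co}.

\subsection{Organization}
Section 2 recalls the algorithm. Section 3 states the gap theorems and Section 4 gives the examples. Section 5 discusses what remains open. The proofs are in Appendices A--G.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $x_I=(x_i)_{i\in I}$, and $\log^+=\max\{\log,0\}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the objective, the parameters and the run, but never on a time index. The same applies to $O(\cdot)$. We write $a_t\asymp b_t$ if $\kappa b_t\le a_t\le Cb_t$ for $t\ge1$.

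\section{Review of AEGDM}
Let $f_t:\R^n\to\R$ be differentiable with $f_t+c>0$, and put $F_t=\sqrt{f_t(\theta_t)+c}$. Starting from $\theta_0$, $m_0=0$ and $r_{0,i}=F_0$, AEGDM \cite{LT22} computes
\begin{subequations}\label{alg}
\begin{align}
v_t&=\nabla f_t(\theta_t)/(2F_t),\\
m_{t+1}&=\mu m_t+v_t,\\
r_{t+1,i}&=r_{t,i}/(1+2\eta v_{t,i}^2),\\
\theta_{t+1,i}&=\theta_{t,i}-2\eta r_{t+1,i}m_{t+1,i},\qquad i\in[n].
\end{align}
\end{subequations}
The choice $\mu=0$ gives the element-wise AEGD. Unless stated otherwise, $\eta>0$ and $\mu\in[0,1)$ are arbitrary.

Each $r_{t,i}$ decreases to a limit $r_i^*\ge0$, which is positive exactly when $\sum_tv_{t,i}^2<\infty$. We set
$$
I_0=\{i:r_i^*=0\},\qquad I_+=[n]\setminus I_0,\qquad V_t=\sum_{i\in I_0}r_{t,i},
$$
and call $V_t$ the \emph{vanishing energy}.

\section{Theoretical results}
In the first two subsections $f_t=f$ for all $t$, and we assume the following.

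\begin{assumption}\label{asp}
{\bf 1. Smoothness:} $\nabla f$ is locally Lipschitz and $f+c>0$.
{\bf 2. Boundedness:} the sequence $\{\theta_t\}$ is bounded.
\end{assumption}

Boundedness is automatic if $f$ is coercive and $\nabla f$ is globally Lipschitz. Under Assumption \ref{asp}, $f(\theta_t)$ has a limit $f_\infty$. Both facts are shown in Lemma \ref{lem:static}.

\subsection{Convex setting}
We call $f$ \emph{uniformly convex of degree} $p\in[2,\infty)$ if on each bounded set there is $\sigma>0$ with
\begin{equation}\label{uc}
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\sigma\|y-x\|^p.
\end{equation}

\begin{theorem}[Energy gap]\label{thm:gap}
Let Assumption \ref{asp} hold.\\
(i) If $f$ is convex, then $V_t=O(t^{-1/2})$. That is, for each $i\in[n]$,
$$
\text{either}\quad r_i^*>0\quad\text{or}\quad r_{t,i}=O(t^{-1/2}).
$$
(ii) If $f$ is uniformly convex of degree $p$, then $V_t=O(t^{-p/(2p-2)})$ and $\theta_t$ converges.
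\end{theorem}
See Appendix \ref{pf:gap} for the proof.

\begin{remark}
(i) A weak lower bound on the energy therefore improves itself. If $\sqrt t\,r_{t,i}$ is unbounded, then $r_i^*>0$.\\
(ii) It is noted in \cite[Remark 4.2]{LT22} that energy stability alone does not give convergence of the iterates. By part (ii), uniform convexity supplies it, with no condition relating $\eta$, $\mu$ and $c$.
\end{remark}

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $f$ be strongly convex with globally Lipschitz gradient and minimizer $\theta^*$, and let $f+c>0$. Then exactly one of the following holds:\\
(a) $\min_ir_i^*>0$ and $\theta_t\to\theta^*$;\\
(b) $V_t\asymp1/t$ and $\theta_t\to\theta^*$;\\
(c) $\min_ir_{t,i}$ decays exponentially and $\theta_t\to\theta_\infty\ne\theta^*$.\\
For fixed $\theta_0,\mu,c$, the set of $\eta$ for which (c) holds is open.
\end{theorem}
See Appendix \ref{pf:tri} for the proof.

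\begin{remark}
(i) Suppose that the method reaches $\theta^*$ for all $\eta<\tilde\eta$. Then it also does so at $\tilde\eta$, and if energy vanishes there, it does so at exactly the rate $1/t$. This establishes, for strongly convex objectives, the convergence and the rate conjectured in \cite{LT20} at the critical learning rate. We do not prove that the energy must vanish at or beyond that learning rate.\\
(ii) In cases (b) and (c), $T\min_ir_{T,i}$ is bounded. So on this class the bounds quoted in the introduction imply convergence only in case (a).
\end{remark}

\subsection{Non-convex setting}
We replace convexity by the condition that, for some $q\in(1,2]$,
\begin{equation}\label{loj}
f(\theta_t)-f_\infty\le C\|\nabla f(\theta_t)\|^q\quad\text{for all large }t.
\end{equation}
The Polyak--\L ojasiewicz inequality gives \eqref{loj} with $q=2$. The condition also holds for every real analytic $f$. Indeed, by \cite{Lo} each point $\bar\theta$ has a neighborhood on which $|f-f(\bar\theta)|\le C\|\nabla f\|^q$ for some $q\in(1,2]$. Finitely many such neighborhoods cover the limit set of $\{\theta_t\}$, on which $f=f_\infty$.

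The limiting step sizes form the matrix $\Gamma=\operatorname{diag}(\eta r_i^*/\sqrt{f_\infty+c})$. We say that the run \emph{ends at the edge of stability} if $2(1+\mu)$ is an eigenvalue of $\Gamma^{1/2}\nabla^2f(\bar\theta)\Gamma^{1/2}$ at some limit point $\bar\theta$.

\begin{theorem}[Non-convex energy gap]\label{thm:nc}
Let $f\in C^2$, and let Assumption \ref{asp} and \eqref{loj} hold. Suppose that the run does not end at the edge of stability. Then either $\min_ir_i^*>0$, or
$$
\min_ir_{t,i}=O(t^{-q/2})\quad\text{and}\quad V_t\le Ct^{-q/2}\Big(1+\log^+\frac1{\min_ir_{t,i}}\Big).
$$
\end{theorem}
See Appendix \ref{pf:nc} for the proof.

\begin{remark}
Note that $q/2>1/2$. Only one value is excluded from the spectrum, and eigenvalues above it are allowed. The exclusion is automatic if all energies vanish, since then $\Gamma=0$.
\end{remark}

\subsection{Stochastic setting}
Now let $f_t=f(\cdot\,;\xi_t)$ and $f=\E_\xi[f(\cdot\,;\xi)]$. The $\xi_t$ are i.i.d.\ and take finitely many values, each with positive probability, as in mini-batch sampling. We say that $f$ has \emph{quadratic growth} if $\Theta^*=\operatorname{argmin}f$ is nonempty and, on each bounded set, $f-\min f\ge\sigma\dist(\cdot,\Theta^*)^2$ for some $\sigma>0$.

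\begin{theorem}[Stochastic energy gap]\label{thm:sto}
Let each $f(\cdot\,;\xi)$ satisfy part 1 of Assumption \ref{asp}. The following hold almost surely on the event that $\{\theta_t\}$ is bounded.\\
(i) If the $f(\cdot\,;\xi)$ have no common stationary point, then $\min_ir_{t,i}$ decays exponentially.\\
(ii) If the $f(\cdot\,;\xi)$ are convex and $f$ has quadratic growth, then either $\min_ir_i^*>0$ or $\min_ir_{t,i}=O(t^{-1}\log t)$.
\end{theorem}
See Appendix \ref{pf:sto} for the proof. Part (i) is elementary. Part (ii) covers linear least squares, including the over-parameterized case.

\section{Examples}
The first family shows that the exponents in Theorem \ref{thm:gap} are optimal, and that boundedness cannot be dropped.

\begin{theorem}[Every exponent in {$(0,1]$} occurs]\label{thm:ex}
Let $\eta>0$, $\mu\in[0,1)$, $c\in\R$ and $\alpha\in(0,1]$. There is a convex $f:\R\to\R$, with locally Lipschitz derivative and $\inf f+c>0$, on which AEGDM started at $\theta_0=0$ has $r_t\asymp t^{-\alpha}$. Moreover:\\
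(i) if $\alpha>1/2$, then $f$ is uniformly convex of the degree $p$ given by $p/(2p-2)=\alpha$, and $\theta_t$ converges to its minimizer;\\
(ii) if $\alpha\le1/2$, then $\theta_t\to\infty$.
\end{theorem}

The second example shows that noise can fill the gap, even when the mean objective is convex and the iterates converge to its minimizer. For $\theta=(x,y)$ and a uniform sign $\xi$, let
\begin{equation}\label{poly}
f(x,y;\xi)=x^2+y^8+2a\xi xy^3,\qquad 0<a\le1/3.
\end{equation}
The mean is $x^2+y^8$, and $f(x,y;\xi)\ge y^8-a^2y^6>-1$.

\begin{theorem}[Slow decay under vanishing noise]\label{thm:slow}
Run \eqref{alg} on \eqref{poly} with $\mu=0$, $c=1$, $\eta\le1/4$ and $\theta_0=(0,\epsilon)$. If $\epsilon>0$ is small enough, then with probability at least $1-2e^{-1/(2\epsilon)}$ we have $\theta_t\to0$, $r_2^*\ge1/2$, and
$$
t^{-2a^2}\le r_{t,1}\le t^{-a^2/30}\quad\text{for all large }t.
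$$
\end{theorem}
These two results are proved in Appendices \ref{pf:ex} and \ref{pf:slow}.

\section{Discussion}
In the settings of Section 3, the energy of AEGDM cannot vanish like $t^{-\alpha}$ with $\alpha<1/2$. Our statements are asymptotic, with constants that depend on the run, so they do not contradict the finite training curves in \cite{LT22}. They show that, in these settings, such a curve is a transient: it must later level off or steepen.

Two questions remain. We do not know whether Theorem \ref{thm:nc} holds for runs that end at the edge of stability. Nor do we know whether the logarithms in Theorems \ref{thm:nc} and \ref{thm:sto} are needed.

\appendix
\section{Auxiliary lemmas and notation}
We write
\begin{gather*}
h_{t,i}=2\eta r_{t,i},\qquad \Delta_{t,i}=\theta_{t+1,i}-\theta_{t,i}=-h_{t+1,i}m_{t+1,i},\\
k_{t,i}=h_{t,i}m_{t,i}^2,\qquad K_t=\sum_ik_{t,i},\qquad e_s=\sum_{t\ge s}K_t.
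\end{gather*}
The first two lemmas concern one coordinate, whose index we omit. They hold for any bounded sequence $\{v_t\}$, with constants depending only on $\eta$, $\mu$ and $\sup_t|v_t|$.

\begin{lemma}\label{lem:basic}
For all $t\ge0$, $N>s\ge0$ and $\rho>0$,
\begin{gather}
r_t-r_{t+1}=h_{t+1}v_t^2\le2(k_t+k_{t+1}),\qquad|v_t\Delta_t|\le2(k_t+k_{t+1}),\label{a1}\\
\Delta_t^2=h_{t+1}k_{t+1},\qquad-2v_t\Delta_t\ge(2-\mu)k_{t+1}-\mu k_t,\label{a2}\\
\tfrac14(r_s-r^*)\le\sum_{t\ge s}k_t\le Cr_s,\label{a3}\\
\sum_{t=s}^{N-1}\big(|\Delta_t|+r_t|v_t|\big)\le C\sqrt{N-s}\;r_s,\label{a4}\\
\sum_{t=s}^{N-1}v_t^2\le C\log\frac{r_s}{r_N},\qquad\sum_{t\ge s:\,r_t>\rho}v_t^2\le C\Big(1+\log^+\frac{r_s}\rho\Big).\label{a5}
\end{gather}
In particular, $e_s\to0$.
\end{lemma}
\begin{proof}
Relations \eqref{a1} and \eqref{a2} follow from $v_t=m_{t+1}-\mu m_t$ and $h_{t+1}\le h_t$. Summing \eqref{a1} gives the lower bound in \eqref{a3}. As in \cite[Lemmas A.1, A.2]{LT22}, convexity of the square gives
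$$
k_{t+1}\le\mu k_t+\frac{r_t-r_{t+1}}{1-\mu},\quad\text{so}\quad(1-\mu)\sum_{t\ge s}k_t\le k_s+\frac{r_s}{1-\mu}.
$$
Since $m_t$ is bounded, $k_s\le Cr_s$, which proves \eqref{a3}. As $r_t\le Cr_{t+1}$, we get $\sum_{t\ge s}(\Delta_t^2+r_t^2v_t^2)\le Cr_s^2$, and \eqref{a4} follows by the Cauchy--Schwarz inequality. Finally, $v_t^2\le C\log(1+2\eta v_t^2)=C\log(r_t/r_{t+1})$. This gives \eqref{a5}, where the last term of the second sum, if there is one, is bounded by $C$.
\end{proof}

The next lemma is a variant of the usual telescoping estimate for the regret \cite{Zin}.

\begin{lemma}\label{lem:tel}
Let $b_t\in[0,1/2]$ and $d_{t+1}=(1-b_t)d_t+\Delta_t$ for $t\ge s$. Put $Q_t=d_t^2/h_t$. Then for $N>s$,
$$
\sum_{t=s}^{N-1}v_td_t+\frac{1-\mu}4Q_N\le CQ_s+\eta\sum_{t=s}^{N-1}v_t^2Q_t+C\sum_{t\ge s}k_t.
$$
\end{lemma}
\begin{proof}
Since $(\Delta_t-b_td_t)^2\le2\Delta_t^2+b_td_t^2$, we have $d_{t+1}^2\le(1-b_t)d_t^2+2d_t\Delta_t+2\Delta_t^2$. Divide by $2h_{t+1}$ and use $1/h_{t+1}=(1+2\eta v_t^2)/h_t$ to get
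$$
m_{t+1}d_t\le\tfrac12(Q_t-Q_{t+1})+\eta v_t^2Q_t-\tfrac12b_tQ_t+k_{t+1}.
$$
Insert this in the first term on the right of the identity
$$
v_td_t=(1-\mu)m_{t+1}d_t+\mu(m_{t+1}d_{t+1}-m_td_t)+\mu b_tm_{t+1}d_t+\mu k_{t+1}.
$$
The third term is at most $\frac{1-\mu}2b_tQ_t+Ck_{t+1}$, because $h_t\le Ch_{t+1}$. Now sum over $t$, and bound the two boundary terms by $|m_td_t|\le\frac{1-\mu}4Q_t+Ck_t$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $f_t=f$ satisfy part 1 of Assumption \ref{asp}.\\
(i) If $\{\theta_t\}$ is bounded, then $f(\theta_t)\to f_\infty$ and $F_t\to F_\infty>0$.\\
(ii) If $f$ is coercive and $\nabla f$ is globally Lipschitz, then $\{\theta_t\}$ is bounded, uniformly for $\eta$ in compact sets.\\
(iii) If $f$ is convex, then on each ball there is $L>0$ with
\begin{equation}\label{coco}
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.
\end{equation}
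\end{lemma}
\begin{proof}
(i) We have $|f(\theta_{t+1})-f(\theta_t)|\le C|v_t^\top\Delta_t|+C\|\Delta_t\|^2$, which is summable by Lemma \ref{lem:basic}.

(ii) Here $\inf f+c>0$. The descent lemma and concavity of the square root give $F_{t+1}\le F_t+v_t^\top\Delta_t+C\|\Delta_t\|^2$. Sum this using \eqref{a1}--\eqref{a3} with $s=0$. Since $k_0=0$, these need no bound on $v_t$.

(iii) Take $L$ larger than $2\sup\|\nabla f\|$ on the ball, and larger than the Lipschitz constant of $\nabla f$ on its unit neighborhood. The function $\phi(z)=f(z)-\nabla f(x)^\top z$ is minimal at $x$. Hence $\phi(x)\le\phi(y-\nabla\phi(y)/L)\le\phi(y)-\|\nabla\phi(y)\|^2/(2L)$.
\end{proof}

We also use two simple facts. First, for $1\le q\le2$ and $T\ge1$,
\begin{equation}\label{pow}
|z|^q\le T^{-q/2}(1+Tz^2).
\end{equation}
Second, a nonnegative sequence is bounded if, for all large $j$,
\begin{equation}\label{rec}
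u_{j+1}\le C(1+\log^+u_j),
\end{equation}
since the right side is at most $u_j/2+C'$.

\section{Proof of Theorem \ref{thm:gap}}\label{pf:gap}
We first show that the vanishing energy is controlled by the decrease of the loss that is still to come.

\begin{lemma}\label{lem:key}
Let $f$ be convex and let Assumption \ref{asp} hold, with $I_0\neq\emptyset$. Then for all large $s$,
$$
\kappa V_s\le f(\theta_s)-f_\infty+CK_s.
$$
\end{lemma}
\begin{proof}
Let $g_t=\nabla f(\theta_t)=2F_tv_t$, and let \eqref{coco} hold on a ball containing the iterates. Fix $s$ and put
$$
\beta=\frac{2\eta LV_s}{1-\mu},\qquad b_t=\frac\beta{2F_t},\qquad P_{l,t}=\prod_{l<\nu<t}(1-b_\nu).
$$
For large $s$ we have $b_t\le1/2$ for all $t$. No constant below depends on $s$ or $\beta$. Define moving averages by $\bar\theta_s=\theta_s$, $\bar f_s=f(\theta_s)$ and
$$
\bar\theta_{t+1}=(1-b_t)\bar\theta_t+b_t\theta_t,\qquad\bar f_{t+1}=(1-b_t)\bar f_t+b_tf(\theta_t).
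$$
Both are convex combinations with the same weights, and the index $l\in[s,t)$ has weight at least $b_lP_{l,t}$. Since $\inf_tb_t>0$, we have $\bar f_t\to f_\infty$. The vector $d_t=\theta_t-\bar\theta_t$ satisfies
$$
d_s=0,\qquad d_{t+1}=(1-b_t)d_t+\Delta_t,\qquad d_t=\sum_{l=s}^{t-1}P_{l,t}\Delta_l.
$$
Apply \eqref{coco} with $x=\theta_t$ and $y=\theta_l$, average over $l$ with these weights, and multiply by $b_t$. This gives
\begin{equation}\label{X}
\bar f_t-\bar f_{t+1}=b_t(\bar f_t-f(\theta_t))\ge\sum_{i=1}^nX_{t,i},
\end{equation}
where
$$
X_{t,i}=b_t\sum_{l=s}^{t-1}P_{l,t}\Big[-g_{t,i}\Delta_{l,i}+\frac{b_l}{2L}(g_{t,i}-g_{l,i})^2\Big].
$$
We treat the two kinds of coordinates separately and omit the index $i$.

\emph{Let $i\in I_+$.} Dropping the squares gives $X_t\ge-b_tg_td_t=-\beta v_td_t$. The iterates are bounded and $h_t\ge2\eta r^*>0$, so $Q_t=d_t^2/h_t\le C$. By \eqref{a1}, $\sum_{t\ge s}v_t^2\le Ce_s$. Lemma \ref{lem:tel} now yields, for every $N>s$,
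\begin{equation}\label{Xplus}
\sum_{t=s}^{N-1}X_t\ge-C\beta e_s\ge-CV_se_s.
\end{equation}

\emph{Let $i\in I_0$.} For $l\ge s$ we have $Lh_{l+1}/\beta\le1-\mu$. Minimizing over $g_t$ and using \eqref{a2}, we see that the bracket in $X_t$ is at least
$$
-g_l\Delta_l-\frac{L\Delta_l^2}{2b_l}=F_l\Big(-2v_l\Delta_l-\frac{Lh_{l+1}}\beta k_{l+1}\Big)\ge F_l(k_{l+1}-\mu k_l).
$$
Since $\sum_{t=l+1}^{N-1}b_tP_{l,t}=1-P_{l,N}$, it follows that
$$
\sum_{t=s}^{N-1}X_t\ge\sum_{l=s}^{N-2}(1-P_{l,N})F_l(k_{l+1}-\mu k_l).
$$
As $N\to\infty$, dominated convergence shows that the right side tends to
\begin{equation}\label{Xzero}
-\mu F_sk_s+\sum_{l>s}(F_{l-1}-\mu F_l)k_l\ge\kappa r_s-Ck_s.
\end{equation}
The last inequality holds for large $s$, by \eqref{a3} and $F_{l-1}-\mu F_l\to(1-\mu)F_\infty>0$.

Sum \eqref{X} over $s\le t<N$, let $N\to\infty$, and use \eqref{Xplus} and \eqref{Xzero}. We obtain
$$
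f(\theta_s)-f_\infty\ge(\kappa-Ce_s)V_s-CK_s.
$$
Since $e_s\to0$, the lemma follows.
\end{proof}

\emph{The rate.} We may assume $I_0\ne\emptyset$. In case (ii) let $q=p/(p-1)$. In case (i) let $q=1$, and read $\sigma=0$ below. For $T=2^j$ put
$$
\rho_j=T^{-q/2},\qquad u_j=\frac{V_T}{\rho_j},\qquad A_j=\frac1T\sum_{t=T}^{2T-1}f(\theta_t)-f_\infty.
$$
As $V_t$ is nonincreasing, it suffices to show that $u_j$ is bounded.

Let $T\le t<2T\le N<4T$. By \eqref{uc} and $\|z\|^p\ge\sum_i|z_i|^p$,
$$
f(\theta_t)-f(\theta_N)\le\sum_iY_{t,i},\qquad Y_{t,i}=2F_tv_{t,i}(\theta_{t,i}-\theta_{N,i})-\sigma|\theta_{t,i}-\theta_{N,i}|^p.
$$
We have two bounds, both uniform in $N$:
$$
Y_{t,i}\le C|v_{t,i}|^q\le C\rho_j(1+Tv_{t,i}^2),\qquad Y_{t,i}\le C\sqrt T\,r_{t,i}|v_{t,i}|.
$$
The first uses Young's inequality (boundedness if $q=1$) and \eqref{pow}. The second uses \eqref{a4}.

Use the second bound when $i\in I_0$ and $r_{t,i}\le\rho_j$. By \eqref{a4}, started at the first such $t$, these terms sum to at most $CT\rho_j$. Use the first bound for all other pairs $(t,i)$. Over those pairs the sum of $v_{t,i}^2$ is at most $C(1+\log^+u_j)$, by \eqref{a5} for $i\in I_0$ and by square summability for $i\in I_+$. Averaging over $t$ and $N$ gives
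$$
A_j-A_{j+1}\le C\rho_j(1+\log^+u_j).
$$
Now $A_j\to0$, $\rho_{j+l}\le2^{-l/2}\rho_j$ and $u_{j+l}\le2^lu_j$. Summing over the later indices therefore gives
$$
A_j\le C\rho_j(1+\log^+u_j).
$$
On the other hand, averaging Lemma \ref{lem:key} over $T\le s<2T$ gives $\kappa V_{2T}\le A_j+C/T$ for large $j$. Since $1/T\le\rho_j\le2\rho_{j+1}$, we arrive at \eqref{rec}. So $u_j$ is bounded.

\emph{Convergence in case (ii).} For $i\in I_0$, \eqref{a4} gives $\sum_{t=T}^{2T-1}|\Delta_{t,i}|\le CT^{(1-q)/2}$. This is summable over $T=2^j$ because $q>1$, so $\theta_{t,i}$ converges. For $i\in I_+$ we have $\partial_if(\theta_t)\to0$. Any two limit points $\theta',\theta''$ thus satisfy $(\nabla f(\theta')-\nabla f(\theta''))^\top(\theta'-\theta'')=0$. By \eqref{uc} they coincide. \qed

\section{Proof of Theorem \ref{thm:tri}}\label{pf:tri}
By Lemma \ref{lem:static}(ii) and Theorem \ref{thm:gap}, $\theta_t\to\theta_\infty$ and $V_t=O(1/t)$. If $\theta_\infty\ne\theta^*$, then some $v_{t,i}$ has a nonzero limit, and (c) holds. If $\theta_\infty=\theta^*$ and $I_0=\emptyset$, then (a) holds.

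\emph{The lower bound in (b).} Let $\theta_\infty=\theta^*$ and $I_0\ne\emptyset$. The numbers $u_j=2^jV_{2^j}$ are bounded and satisfy $u_{j+l}\le2^lu_j$. Hence $u_{j+l}\le C(2^lu_j)^{1/4}$. For $t\ge T=2^j$, \eqref{a4} gives
$$
\|(\theta_t-\theta^*)_{I_0}\|\le C\sum_{l\ge0}2^{-(j+l)/2}u_{j+l}\le CT^{-1/2}u_j^{1/4}.
$$
By strong convexity and smoothness,
$$
\kappa\|\theta_t-\theta^*\|^2\le v_t^\top(\theta_t-\theta^*)\le\big(\|v_{t,I_+}\|+C\|(\theta_t-\theta^*)_{I_0}\|\big)\|\theta_t-\theta^*\|.
$$
Since $\|v_t\|\le C\|\theta_t-\theta^*\|$ and $\sum_t\|v_{t,I_+}\|^2<\infty$, we get $\sum_{t=T}^{2T-1}\|v_t\|^2\le C\sqrt{u_j}+o(1)$. Using $1+z\le e^z$ in (\ref{alg}c), we conclude that
$$
u_{j+1}\ge2u_j\exp\big(-C\sqrt{u_j}-o(1)\big).
$$
For large $j$, this gives $u_{j+1}\ge u_j$ whenever $u_j$ is below a fixed positive level, and $u_{j+1}\ge\kappa u_j$ in any case. Hence $\inf_ju_j>0$, and $V_t\asymp1/t$.

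\emph{Openness.} Suppose that (c) holds at $\eta=\tilde\eta$. By Lemma \ref{lem:static}(ii), the constants in Lemma \ref{lem:basic} are uniform for $\eta$ near $\tilde\eta$. For $J\subset[n]$ let
$$
G_J(\theta)=\min\{f(z):z_J=\theta_J\}.
$$
This is at most $f(\theta)$ and is nondecreasing in $J$. Its minimizer $z$ has $\partial_if(z)=0$ for $i\notin J$, so strong convexity gives $\|z-\theta\|\le C\|(\nabla f(\theta))_{J^c}\|$. Convexity gives $G_J(\theta')\ge G_J(\theta)+\sum_{i\in J}\partial_if(z)(\theta_i'-\theta_i)$ for all $\theta'$.

Fix $\epsilon\in(0,1/2)$ and let $J_t=\{i:r_{t,i}\le\epsilon\}$. These sets increase with $t$, so
$$
G_{J_{t+1}}(\theta_{t+1})\ge G_{J_t}(\theta_t)-C\sum_{i\in J_t}\big(|v_{t,i}|+\|v_{t,J_t^c}\|\big)|\Delta_{t,i}|.
$$
By Lemma \ref{lem:basic},
$$
\sum_t\sum_{i\in J_t}|v_{t,i}\Delta_{t,i}|\le C\epsilon,\qquad\sum_t\sum_{i\in J_t}\Delta_{t,i}^2\le C\epsilon^2,\qquad\sum_t\|v_{t,J_t^c}\|^2\le C\log\frac1\epsilon.
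$$
Therefore, with $C$ independent of $\epsilon$ and of $\eta$ near $\tilde\eta$,
\begin{equation}\label{trap}
f(\theta_t)\ge G_{J_T}(\theta_T)-C\epsilon\sqrt{\log(1/\epsilon)}\quad\text{for all }t\ge T.
\end{equation}
At $\tilde\eta$ we have $\nabla f(\theta_\infty)^\top(\theta_\infty-\theta^*)>0$, and $\partial_if(\theta_\infty)=0$ for $i\in I_+$. So some $i\in I_0$ has $|\theta_{\infty,i}-\theta_i^*|=2\delta>0$. Choose $\epsilon$ so that the last term in \eqref{trap} is below $\sigma\delta^2/2$ in size, with $\sigma$ from \eqref{uc}. Then choose $T$ with $r_{T,i}<\epsilon$ and $|\theta_{T,i}-\theta_i^*|>\delta$. Both inequalities persist for $\eta$ near $\tilde\eta$, and they imply $G_{J_T}(\theta_T)\ge f(\theta^*)+\sigma\delta^2$. By \eqref{trap}, these runs do not converge to $\theta^*$. \qed

\section{Proof of Theorem \ref{thm:nc}}\label{pf:nc}
Assume $I_0\ne\emptyset$. Let $F=\sqrt{f+c}$, so that $v_t=\nabla F(\theta_t)$. Put
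$$
H=\operatorname{diag}(2\eta r_i^*),\quad y_t=H^{1/2}m_t,\quad w_t=y_t+y_{t+1},\quad\hat K_t=K_t+K_{t+1}+K_{t+2}.
$$
We have $\|y_t\|^2\le K_t\le C\|y_t\|^2+\sum_{i\in I_0}k_{t,i}$ and $\|\Delta_t\|^2\le CK_{t+1}$. Also,
\begin{equation}\label{d1}
\Delta_t=-H^{1/2}y_{t+1}+o\big(\sqrt{K_{t+1}}\big).
\end{equation}
Indeed, $\Delta_{t,i}^2=h_{t+1,i}k_{t+1,i}=o(K_{t+1})$ for $i\in I_0$, while $h_{t,i}\to H_{ii}$ and $m_{t,i}^2\le CK_t$ for $i\in I_+$. From $v_t=m_{t+1}-\mu m_t$ we get
\begin{align}
H^{1/2}(v_{t+1}+v_t)&=w_{t+1}-\mu w_t,\label{d2}\\
H^{1/2}(v_{t+1}-v_t)&=w_{t+1}+\mu w_t-2(1+\mu)y_{t+1}.\label{d3}
\end{align}

\emph{Step 1: the loss controls $w_t$.} Since $\nabla^2F$ is uniformly continuous on bounded sets, the trapezoidal rule gives
$$
F_t-F_{t+1}=-\tfrac12(v_t+v_{t+1})^\top\Delta_t+o(K_{t+1}).
$$
For $i\in I_0$ we may replace $v_{t+1,i}$ by $v_{t,i}$, at a cost of at most $C\|\Delta_t\||\Delta_{t,i}|=o(K_{t+1})$. For $i\in I_+$ we use \eqref{d1}, \eqref{d2} and $(v_{t,i}+v_{t+1,i})^2\le C\hat K_t$. Thus
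$$
F_t-F_{t+1}=\tfrac12y_{t+1}^\top(w_{t+1}-\mu w_t)-\sum_{i\in I_0}v_{t,i}\Delta_{t,i}+o(\hat K_t).
$$
Note that
\begin{align*}
2y_{t+1}^\top w_{t+1}&=\|w_{t+1}\|^2+\|y_{t+1}\|^2-\|y_{t+2}\|^2,\\
2y_{t+1}^\top w_t&=\|w_t\|^2+\|y_{t+1}\|^2-\|y_t\|^2.
\end{align*}
Summing over $t\ge s$ and using \eqref{a2}, we obtain
\begin{equation}\label{d4}
F_s-F_\infty\ge\frac{1-\mu}4\sum_{t\ge s}\Big(\|w_t\|^2+\sum_{i\in I_0}k_{t,i}\Big)-C\hat K_s-o(e_s).
\end{equation}

\emph{Step 2: $w_t$ controls $y_t$.} Let $M_t=H^{1/2}\nabla^2F(\theta_t)H^{1/2}$. By \eqref{d1} and \eqref{d3},
$$
\big(2(1+\mu)I-M_t\big)y_{t+1}=w_{t+1}+\mu w_t+o\big(\sqrt{K_{t+1}}\big).
$$
We have $\nabla^2F=\nabla^2f/(2F)-\nabla F\nabla F^\top/F$ and $H^{1/2}v_t\to0$. Hence $M_t-\Gamma^{1/2}\nabla^2f(\theta_t)\Gamma^{1/2}\to0$. The run does not end at the edge of stability, so by compactness the matrices $2(1+\mu)I-M_t$ have uniformly bounded inverses for large $t$. Therefore
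$$
\|y_{t+1}\|^2\le C(\|w_t\|^2+\|w_{t+1}\|^2)+o(K_{t+1}).
$$
Together with \eqref{d4}, this gives $\kappa e_s\le F_s-F_\infty+C\hat K_s$ for large $s$. By \eqref{a3} and \eqref{loj},
$$
V_s\le4e_s\le C\|v_s\|^q+C\hat K_s.
$$

\emph{Step 3: the rate.} Average over $T\le s<2T$ and use \eqref{pow}. For all large $T$,
\begin{equation}\label{d5}
V_{2T}\le CT^{-q/2}\Big(1+\sum_{s=T}^{2T-1}\|v_s\|^2\Big).
\end{equation}
With \eqref{a5}, this proves the bound on $V_t$. Next let $\gamma_t\le V_t$ be the geometric mean of $r_{t,i}$ over $i\in I_0$. By \eqref{a5} and \eqref{d5},
$$
\gamma_{2T}\le CT^{-q/2}\big(1+\log(\gamma_T/\gamma_{2T})\big).
$$
So $u_j=2^{jq/2}\gamma_{2^j}$ satisfies $u_{j+1}\le C(1+\log(2u_j/u_{j+1}))$. This implies \eqref{rec} when $u_{j+1}\ge1$, and \eqref{rec} is trivial otherwise. Hence $\min_ir_{t,i}\le\gamma_t=O(t^{-q/2})$. \qed

\section{Proof of Theorem \ref{thm:sto}}\label{pf:sto}
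Let $\E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$. Suppose that $Z_t\ge0$ is uniformly bounded and determined by $\xi_0,\dots,\xi_t$. Then, almost surely, the sums
\begin{equation}\label{levy}
\sum_{t<T}Z_t\quad\text{and}\quad\sum_{t<T}\E_tZ_t
\end{equation}
either both stay bounded, or both diverge with ratio tending to $1$. Indeed, their difference is a martingale whose predictable variation is at most $C\sum_{t<T}\E_tZ_t$. Such a martingale converges where its variation is finite, and is of smaller order than its variation elsewhere \cite[Sections 12.13--12.14]{Wi}.

Apply this to $Z_t=\|v_t\|^2\mathbf 1\{\|\theta_t\|\le B\}$ for each integer $B$. Fix a bounded run outside the exceptional null sets, and put $\varrho_t=\min_ir_{t,i}$. By \eqref{a5},
\begin{equation}\label{s1}
\sum_{t<T}\E_t\|v_t\|^2\le C\big(1+\log^+(1/\varrho_T)\big).
\end{equation}

(i) By compactness, $\E_t\|v_t\|^2\ge\kappa$. So \eqref{s1} gives $\varrho_T\le Ce^{-\kappa T}$.

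(ii) By (i) we may assume that there is a common stationary point. It minimizes every $f(\cdot\,;\xi)$, and therefore so does each point of $\Theta^*$. Suppose that $\varrho_t\to0$.

Fix $s$, let $z$ be the projection of $\theta_s$ on $\Theta^*$, and put $d_t=\theta_t-z$ and $Q_t=\sum_id_{t,i}^2/h_{t,i}$. These projections stay in a bounded set. So \eqref{coco}, applied to $f_t$, gives $v_t^\top d_t\ge\kappa_0\|v_t\|^2$ with $\kappa_0>0$ independent of $s$ and $t$. Lemma \ref{lem:tel} with $b_t=0$, summed over $i$, gives
$$
\sum_{t=s}^{N-1}(\kappa_0-\eta Q_t)\|v_t\|^2+\frac{1-\mu}4Q_N\le C(Q_s+e_s).
$$
If $Q_s+e_s$ were below a small constant independent of $s$, induction on $N$ would give $Q_N\le\kappa_0/(2\eta)$ for all $N\ge s$. Then $\sum_t\|v_t\|^2<\infty$, contrary to $\varrho_t\to0$. As $e_s\to0$, we conclude that $Q_s\ge\kappa$ for large $s$, and hence
$$
\dist(\theta_s,\Theta^*)^2\ge\kappa\varrho_s.
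$$
Convexity and quadratic growth give $\|\nabla f(\theta_s)\|\ge\sigma\dist(\theta_s,\Theta^*)$. By Jensen's inequality, $\E_s\|v_s\|^2\ge\kappa\|\nabla f(\theta_s)\|^2\ge\kappa\varrho_s$. Now \eqref{s1} yields $T\varrho_T\le C(1+\log^+(1/\varrho_T))$ for large $T$. If $\varrho_T\ge1/T$, the right side is $O(\log T)$. So in either case $\varrho_T=O(T^{-1}\log T)$. \qed

\section{Proof of Theorem \ref{thm:ex}}\label{pf:ex}
We prescribe the run first and then fit a function to it. Let $a=\sqrt{\alpha/(2\eta)}$, $w_0=M>\max\{a,1\}$, and $w_t=a/\sqrt t$ for $t\ge1$. Run (\ref{alg}b--d) with $v_t=-w_t$, $r_0=1$ and $\theta_0=0$. Then $r_1=1/(1+2\eta M^2)$ and $0<\Delta_0\le1/M$. For $t\ge1$ we have $r_{t+1}=r_t/(1+\alpha/t)$. Hence, with constants independent of $M$,
$$
r_t\asymp r_1t^{-\alpha},\qquad\Delta_t\asymp r_1t^{-\alpha}(M\mu^t+t^{-1/2}).
$$
So $\theta_t$ increases to a limit $\theta_\infty$, which is finite exactly when $\alpha>1/2$.

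Define $F\in C^1(\R)$ by $F(0)=1$ and $F'(\theta_t)=-w_t$, with $F'$ affine on each $[\theta_t,\theta_{t+1}]$ and $F''=1$ outside $[0,\theta_\infty]$. Since $w_t$ decreases to $0$, $F$ is convex, and
$$
1-\inf F\le\frac{M+a}2\Delta_0+\sum_{t\ge1}w_t\Delta_t\le\frac12+\frac CM.
$$
Fix $M$ so large that $F\ge1/4$, and set $f=F^2-c$. Then $f'/(2\sqrt{f+c})=F'$ and $\sqrt{f(0)+c}=1$. So the prescribed sequence is the AEGDM run on $f$.

On $(\theta_t,\theta_{t+1})$ we have $F''=(w_t-w_{t+1})/\Delta_t\asymp(t+1)^{\alpha-1}$, which is bounded because $\alpha\le1$. Thus $f'$ is locally Lipschitz, and $f''\ge F''/2>0$ almost everywhere.

If $\alpha>1/2$, then $F'(\theta_\infty)=0$ and $\theta_\infty-\theta_t\asymp t^{1/2-\alpha}$. For $p=2\alpha/(2\alpha-1)$ we have $(\frac12-\alpha)(p-2)=\alpha-1$. Hence $f''(\theta)\ge\kappa|\theta-\theta_\infty|^{p-2}$ almost everywhere on each bounded interval. On such an interval, $f$ is therefore the sum of a convex function and a positive multiple of $|\theta-\theta_\infty|^p$. The latter satisfies \eqref{uc}, and so does $f$. \qed

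\section{Proof of Theorem \ref{thm:slow}}\label{pf:slow}
Until the last step, constants depend only on $\eta$. We have
$$
v_{t,1}=\frac{x_t+a\xi_ty_t^3}{F_t},\qquad v_{t,2}=\frac{4y_t^7+3a\xi_tx_ty_t^2}{F_t},\qquad r_{0,i}=\sqrt{1+\epsilon^8}.
$$
Let $\tau\ge1$ be the first time at which one of the conditions
\begin{equation}\label{box}
0<y_t\le2\epsilon,\qquad r_{t,2}\ge\tfrac12,\qquad|x_t|\le2ay_t^3
\end{equation}
fails, and put $S_t=\sum_{l<t}y_l^6$. For $t<\tau$ we have $F_t=1+O(y_t^6)$ and $v_{t,2}=O(y_t^5)$. So $y_{t+1}/y_t=1+O(y_t^4)$ is positive, and
\begin{equation}\label{logy}
\log\frac{y_{t+1}}{y_t}=-8\eta r_{t,2}y_t^6-\zeta_t\xi_t+O(y_t^8),\qquad\zeta_t=6a\eta r_{t,2}x_ty_t=O(y_t^4).
\end{equation}
Each $\zeta_t$ is determined by $\xi_0,\dots,\xi_{t-1}$. Hence the two processes
$$
\exp\sum_{l<\min\{t,\tau\}}\Big(\pm\frac{\zeta_l\xi_l}\epsilon-\frac{\zeta_l^2}{2\epsilon^2}\Big)
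$$
are nonnegative supermartingales starting at $1$. By the maximal inequality, both stay below $e^{1/(2\epsilon)}$ with probability at least $1-2e^{-1/(2\epsilon)}$. We work on this event. There $|\sum_{l<t}\zeta_l\xi_l|\le\frac12+C\epsilon S_t$ for all finite $t\le\tau$. For small $\epsilon$, \eqref{logy} then gives
\begin{equation}\label{ybd}
\epsilon e^{-1/2-9\eta S_t}\le y_t\le\epsilon e^{1/2-3\eta S_t},\qquad t\le\tau.
\end{equation}

\emph{We show that $\tau=\infty$,} by checking \eqref{box} at any finite $t$ with $1\le t\le\tau$. The first condition follows from \eqref{ybd}. The second holds for small $\epsilon$ because
$$
\sum_{l<t}v_{l,2}^2\le C\sum_{l<t}y_l^{10}\le C\epsilon^4\sum_{l<t}(S_{l+1}-S_l)e^{-12\eta S_l}\le C\epsilon^4.
$$
For the third, note that $v_{l,1}^2\le10a^2y_l^6$ for $l<t$, and $20a^2\le3$. Hence
\begin{equation}\label{rlow}
r_{t,1}\ge e^{-20\eta a^2S_t}\ge e^{-3\eta S_t}\ge y_t/(2\epsilon).
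\end{equation}
We have $x_t=(1-\gamma)x_{t-1}-\gamma a\xi_{t-1}y_{t-1}^3$, where $\gamma=2\eta r_{t,1}/F_{t-1}$ lies in $[\eta y_t/(2\epsilon),1]$. For small $\epsilon$ it follows that
$$
|x_t|\le(2-\gamma)ay_{t-1}^3\le(2-\gamma)(1+Cy_t^4)ay_t^3\le2ay_t^3.
$$
Thus $\tau=\infty$.

\emph{The rates.} Constants may now depend on $\epsilon$. By \eqref{ybd},
$$
\kappa e^{-54\eta S_t}\le S_{t+1}-S_t\le Ce^{-18\eta S_t}.
$$
So the increments of $e^{54\eta S_t}$ are bounded below, and those of $e^{18\eta S_t}$ are bounded above. This gives
$$
\frac{\log t}{54\eta}-C\le S_t\le\frac{\log t}{18\eta}+C.
$$
In particular $\theta_t\to0$, and \eqref{rlow} gives $r_{t,1}\ge\kappa t^{-10a^2/9}\ge t^{-2a^2}$ for large $t$. Finally, $\E_tv_{t,1}^2\ge(1-o(1))a^2y_t^6$ and $v_{t,1}\to0$. Comparing the sums in \eqref{levy} for $Z_t=v_{t,1}^2\mathbf 1\{t<\tau\}$, we obtain almost surely on our event
$$
\log\frac1{r_{t,1}}\ge(2\eta a^2-o(1))S_t\ge\Big(\frac{a^2}{27}-o(1)\Big)\log t.
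$$
Hence $r_{t,1}\le t^{-a^2/30}$ for all large $t$. \qed

\end{document}
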